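# Minimax Spectral Allocation: How Much of a Natural-Gradient Step a Static Profile Recovers in a Gaussian Kronecker Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral optimisers assign a step size to each singular direction of one momentum buffer and store no preconditioner. We ask how much of the one-step loss reduction of exact natural gradient they can recover. We work in a quadratic model with a Kronecker-factored Hessian. The buffer is a centred Gaussian matrix with covariance proportional to the Hessian, and the expected true gradient given the buffer is proportional to the buffer.

When curvature acts only on the shorter side of an $m\times n$ matrix, the answer is exact. The static profile $(n-d)(n-d-1)/((n-1)\sigma_d)$ is minimax among all functions of the buffer, spectral or not. On square matrices it recovers at least $(1-2/n)/3$ of the reduction, whatever the Hessian. The same argument proves, in every dimension, the minimaxity that Krishnamoorthy and Gupta conjectured in 1989 for their precision-matrix estimator under Stein's loss.

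For square matrices with curvature on both sides, condition number $\kappa$ and width $n\gtrsim\log^3\kappa$, a static profile recovers a fraction of order $1/\log\log\kappa$. This order is optimal in the worst case among bounded equicontinuous functions of the singular value, as $n\to\infty$. Finally, adding up per-direction line searches can underestimate the attainable reduction by an unbounded factor.

## 1 Introduction

Muon [2] gives every singular direction of its momentum buffer the same step. Wu, Yu, Zhang and Woodland [1] measured the loss-optimal step along each direction on held-out data. They found that the leading direction admits a much smaller step than the rest. Their optimiser, SAMuon, encodes this as a fixed profile over spectral rank and trains language models with fewer tokens than Muon.

On this evidence they suggest that a static profile could replace the stored preconditioners of methods such as SOAP [3]. They leave open whether a better profile exists, and name the curvature interactions between directions as the first thing to account for. Their convergence theorem does not help here, because it treats all profiles with the same range alike.

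We take up the underlying question: **what is the best static spectral allocation, and how far is it from an optimiser that knows the Hessian?** We use the criterion of [1], the out-of-sample loss reduction of one step, in the Gaussian Kronecker model of Section 3. *Efficiency* is this reduction divided by that of exact natural gradient.

**Contributions:**

**1) An exactly minimax profile.** For one-sided curvature, an explicit profile has the best possible worst-case efficiency at every finite size (Theorem 4.2). It needs no damping parameter and no assumption on the Hessian spectrum. The key estimate also proves the Krishnamoorthy–Gupta conjecture under Stein's loss (Corollary 4.3).

**2) The price of two-sided curvature is $\log\log\kappa$.** For square matrices of width $n\gtrsim\log^3\kappa$, every Kronecker Hessian admits a static profile of efficiency $\Omega(1/\log\log\kappa)$, with all interactions counted (Theorem 5.1). On some Hessians, no bounded equicontinuous profile has a better order in the large-width limit (Theorem 5.2).

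**3) Probes can cooperate.** Wu et al. treat the sum of the per-direction reductions as an overestimate. We give Hessians, indexed by an integer $J$, on which this sum predicts efficiency $O(1/J)$ while a static profile attains $\Omega(1/\log J)$ (Theorem 5.3).

## 2 Related work

**Spectral shaping.** Inverting singular values is not new. Shumaylov et al. [4] study it and identify the equivariance of the full inversion. DynMuon [5] motivates negative powers with a surrogate that aligns the gradient's second moment with the Hessian. Zhang, Sun and Liu [6] derive optimal amplitudes when the singular directions are Hessian eigenmodes. Here the singular basis is random, and its misalignment with the Hessian is what we must control.

**Random-matrix analyses.** Paquette et al. [7] derive drift and volatility kernels for spectral optimisers on anisotropic least squares in the proportional limit. Chen et al. [8] study how structured noise shapes Muon's mean update. Ledoit and Péché [9] give the limiting population variance along sample eigenvectors, which is our one-sided probe curvature. The limit in Step 1 of Appendix C is a deterministic equivalent of a classical kind [10]. Our results add finite-size guarantees that are uniform over Hessians, together with lower bounds.

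**Covariance estimation.** Rank-dependent weights go back to the triangular estimator of James and Stein [11]. Stein, and Dey and Srinivasan [12], transferred those weights to the sample eigenbasis. Krishnamoorthy and Gupta [13] proposed the same transfer for the precision matrix and conjectured that it is minimax. The weights (3) below are theirs. Under Stein's loss, Perron [14] proved the conjecture in dimension two and Sheena [15] in dimension three. We know of no earlier proof in general dimension.

## 3 Preliminaries

Let $m\le n$. We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive universal constants.

**Assumption 3.1 (Kronecker curvature).** For positive definite $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{n\times n}$,
$$\mathcal L(W-\Delta)=\mathcal L(W)-\langle\nabla\mathcal L(W),\Delta\rangle+\tfrac12\langle\Delta,A\Delta B\rangle .$$
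The Hessian has condition number $\kappa=\kappa(A)\kappa(B)$.

**Assumption 3.2 (Curvature-matched buffer).** The buffer is $M=\tau G$, where $G=A^{1/2}ZB^{1/2}$ and $Z$ has independent standard Gaussian entries. Also $\mathbb E[\nabla\mathcal L(W)\mid M]=\theta M$. Here $\tau,\theta>0$ are scalars.

For example, suppose the whitened error $A^{1/2}(W-W^\star)B^{1/2}$ is isotropic Gaussian. Let $M$ be the gradient plus independent Gaussian noise with covariance proportional to the Hessian. Then Assumption 3.2 holds at every signal-to-noise ratio.

An update $\Delta=\theta\tau\,O(G)$ lowers the expected loss by $\frac12\theta^2\tau^2mn\,\mathcal E(O)$, where the **efficiency** is
$$\mathcal E(O)=\frac{\mathbb E\big[2\langle G,O\rangle-\langle O,AOB\rangle\big]}{mn}=1-\frac{\mathbb E\|A^{1/2}OB^{1/2}-Z\|_F^2}{mn}.\tag{1}$$
Natural gradient, $O=A^{-1}GB^{-1}$, has efficiency one.

Write the SVD as $G=U\Sigma V^\top=\sum_d\sigma_du_dv_d^\top$ with $\sigma_1\ge\dots\ge\sigma_m$, and put $l_d=\sigma_d^2$. A **spectral allocation** is an update $O=\sum_ds_du_dv_d^\top$. Its curvature is $s^\top Ks$, where
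$$K_{de}=\hat A_{de}\hat B_{de},\qquad \hat A=U^\top AU,\qquad \hat B=V^\top BV .$$
The off-diagonal entries of $K$ are the cross-probe interactions. They vanish when $B=I$.

Given the buffer, the step that minimises expected loss along direction $d$ alone is $s_d^{\rm probe}=\sigma_d/K_{dd}$. Adding the separate reductions, as in [1], predicts the efficiency
$$\mathcal E_{\rm add}=\frac1{mn}\,\mathbb E\sum_d\frac{\sigma_d^2}{K_{dd}} .$$

## 4 One-sided curvature: the minimax profile

Throughout this section $B=I$ and $n\ge3$. Proofs are in Appendix A.

### 4.1 Singular values bound out-of-sample curvature

**Theorem 4.1 (Universal curvature bound).** For every $A\succ0$ and $1\le k\le\min(m,n-2)$,
$$\mathbb E\sum_{d=1}^k\frac{u_d^\top Au_d}{\sigma_d^2}\le\frac{k}{n-k-1}.\tag{2}$$
The inequality is strict when $k<m$.

The right-hand side depends on rank and width alone. This is why a profile indexed by rank can work without knowing the Hessian.

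### 4.2 The optimal static profile

Define
$$w_d=\frac{(n-d)(n-d-1)}{n-1},\qquad O^\star=\sum_{d=1}^m\frac{w_d}{\sigma_d}\,u_dv_d^\top .\tag{3}$$
Applied directly to $M$, this rule has learning rate $\theta\tau^2$, which does not involve $A$.

**Theorem 4.2 (Minimax allocation).** Under Assumptions 3.1 and 3.2 with $B=I$:

1. $\mathcal E(O^\star)\ge\frac1{mn}\sum_{d\le m}w_d$ for every $A\succ0$.
2. Every measurable map $O:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ that does not depend on $A$ has $\inf_A\mathcal E(O)\le\frac1{mn}\sum_{d\le m}w_d$.

The minimax value is $(1-2/n)/3$ for square matrices. It tends to $1-\rho+\rho^2/3$ when $m/n\to\rho$. The factor $1/\sigma_d$ restrains the head, and $w_d$ discounts the last ranks.

For comparison, suppose all $s_d$ lie in $[\eta,\gamma\eta]$, as for Muon ($\gamma=1$) and SAMuon. The bracket in (1) is at most $\gamma^2(\sum_d\sigma_d)^2/\operatorname{tr}A$. Bounding the nuclear norm by the sum of row norms in the eigenbasis of $A$ gives
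$$\mathcal E\le\frac{\gamma^2(\operatorname{tr}A^{1/2})^2}{m\operatorname{tr}A}.$$
A single growing eigenvalue drives this bound to $\gamma^2/m$.

**Corollary 4.3 (Krishnamoorthy–Gupta conjecture).** Let $S=\sum_dl_du_du_d^\top$ be an $m\times m$ Wishart matrix with scale $A$ and $n\ge m+2$ degrees of freedom, with decreasing $l_d$. The estimator
$$\hat P=\sum_d\frac{w_d}{l_d}\,u_du_d^\top$$
of $A^{-1}$ is minimax under the loss $\operatorname{tr}(\hat PA)-\log\det(\hat PA)-m$. For $m\ge2$, its risk is strictly below the minimax value at every $A$.

## 5 Two-sided curvature and cross-probe interactions

In this section $m=n$, Assumptions 3.1 and 3.2 hold, and $\Lambda=\log(8\kappa)$.

### 5.1 A static profile loses only a factor $\log\log\kappa$

**Theorem 5.1 (Guarantee).** For all $A,B\succ0$ with $n\ge8192\Lambda^3$, there are a deterministic $\eta>0$ and a probability measure $\pi$ such that the allocation
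$$s_d=\eta\int\frac{\sigma_d}{\sigma_d^2+x}\,\pi(dx)\tag{4}$$
has efficiency at least $c/\log\Lambda$. The profile depends only on $n$, the extreme Hessian eigenvalues and the mean singular-value distribution of $G$.

The measure $\pi$ spreads the damping $x$ evenly over effective rank. Two damped inverses whose effective ranks differ by $j$ interact by at most $O(n/j)$. Averaging them therefore costs only a harmonic sum. The proof is in Appendix B.

**Theorem 5.2 (Matching limit).** For each integer $R\ge2$ there are matrices $A_n=B_n$, defined for multiples $n$ of $R^2$, with a fixed spectral distribution and the following properties. Their condition number $\kappa$ depends only on $R$ and tends to infinity with $R$. For every uniformly bounded, equicontinuous sequence $\phi_n:(0,\infty)\to\mathbb R$, the allocation $s_d=\sqrt n\,\phi_n(\sigma_d/\sqrt n)$ satisfies
$$\limsup_{n\to\infty}\mathcal E\le\frac{C}{\log\Lambda}.$$

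The functions $\phi_n$ may be tuned to the Hessian. The class contains Muon and the profile constructed for (4). The proof is in Appendix C.

### 5.2 Per-direction probing can miss most of the gain

**Theorem 5.3 (Cooperating probes).** Let $J\ge2$ divide $n$. Let $A=B$ have eigenvalues $J^{-3j}$, $j=1,\dots,J$, with equal multiplicities, and let $n\ge8192\Lambda^3$. Then $\mathcal E_{\rm add}\le C/J$, and the allocation $s^{\rm probe}$ has efficiency at most $C/J$. The allocation (4) has efficiency at least $c/\log J$.

Each direction alone meets large curvature, but most of it cancels in a suitable joint step. The proof is in Appendix D.

## 6 Discussion

**Is there a better profile?** In this model, Theorem 4.2 identifies the minimax profile for one-sided curvature. For two-sided curvature, Theorem 5.3 shows that the separately probed steps can be far from optimal. A line search along a whole candidate profile includes the interactions that per-direction probes omit.

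**Scope.** All guarantees concern one step. They are not convergence rates, and we make no claim that Transformer buffers satisfy Assumption 3.2. We do not derive the empirical log-rank law of [1]. Theorem 5.2 does not cover rules that query the Hessian for each realised buffer.

## 7 Conclusion

In the Gaussian Kronecker model, one buffer contains enough curvature information to recover much of a natural-gradient step. On square matrices the worst-case fraction tends to one third for one-sided curvature. For two-sided curvature and regular profiles at large width, it is of order $1/\log\log\kappa$.

## References

1. X. Wu, W. Yu, C. Zhang, P. Woodland. Spectral allocation: why Muon outperforms Adam, and how to improve Muon. arXiv:2608.25990.
2. K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. 2024.
3. N. Vyas et al. SOAP: improving and stabilizing Shampoo using Adam. ICLR, 2025.
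4. Z. Shumaylov et al. Muon is not that special: random or inverted spectra work just as well. arXiv:2605.11181.
5. F. Wu, R. Shah, S. Silwal, Q. Zhang. DynMuon: a dynamic spectral shaping view of Muon. arXiv:2605.17109.
6. Q. Zhang, J. Sun, Y. Liu. Beyond the matrix sign: quadratic spectral descent. arXiv:2609.07597.
7. E. Paquette et al. Phases of Muon: when Muon eclipses SignSGD. arXiv:2605.09552.
8. X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728.
9. O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011.
10. W. Hachem, P. Loubaton, J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.*, 2007.
11. W. James, C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.
12. D. Dey, C. Srinivasan. Estimation of a covariance matrix under Stein's loss. *Ann. Statist.*, 1985.
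13. K. Krishnamoorthy, A. K. Gupta. Improved minimax estimation of a normal precision matrix. *Canad. J. Statist.*, 1989.
14. F. Perron. On a conjecture of Krishnamoorthy and Gupta. *J. Multivariate Anal.*, 1997.
15. Y. Sheena. On minimaxity of the normal precision matrix estimator of Krishnamoorthy and Gupta. *Statistics*, 2003.
16. J. Bondar, P. Milnes. Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete*, 1981.
17. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

## Appendix A Proofs for one-sided curvature

We use Stein's identity $\mathbb E\langle Z,F(Z)\rangle=\mathbb E\operatorname{div}F(Z)$. It holds when $F$ is smooth on almost every coordinate line and has integrable partial derivatives.

### A.1 Proof of Theorem 4.1

**Step 1: Differentiate the truncated inverse.** Let $O_k=\sum_{d\le k}u_dv_d^\top/\sigma_d$ and put $l_{m+1}=0$. Near a point with $l_k>l_{k+1}$ we have $O_k=\varphi(GG^\top)G$. Here $\varphi(l)=1/l$ near the top $k$ eigenvalues and $\varphi=0$ near the others.

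Let $\varphi_{ij}$ be the divided difference of $\varphi$ at $l_i,l_j$, with $\varphi_{ii}=\varphi'(l_i)$. In singular coordinates, a perturbation $E$ of $G$ gives
$$(dO_k)_{ij}=\varphi(l_i)E_{ij}+\varphi_{ij}\,(\sigma_jE_{ij}+\sigma_iE_{ji})\,\sigma_j .\tag{5}$$
The second term is absent for $j>m$.

**Step 2: Compute the divergence.** Take $F(Z)=A^{1/2}O_k(A^{1/2}Z)$. Then $\langle Z,F\rangle=k$, and in singular coordinates
$$\operatorname{div}F=\sum_{i,i',j}\hat A_{ii'}\,\frac{\partial(O_k)_{ij}}{\partial G_{i'j}} .$$
By (5), only $i'=i$ contributes. Hence
$$\operatorname{div}F=\sum_i\hat A_{ii}\Big(n\varphi(l_i)+l_i\varphi'(l_i)+\sum_{j\le m}\varphi_{ij}l_j\Big).$$
For $i,j\le k$ we have $\varphi_{ij}l_j=-1/l_i$. Separating these terms gives
$$\operatorname{div}F=(n-k-1)\sum_{i\le k}\frac{\hat A_{ii}}{l_i}+\sum_{i\le k<j\le m}\frac{\hat A_{ii}\,l_j/l_i+\hat A_{jj}}{l_i-l_j}.$$
The last sum is nonnegative, and positive when $k<m$. Stein's identity now gives (2).

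**Step 3: Justify the integration by parts.** The set $\{l_k=l_{k+1}\}$ is semialgebraic of codimension at least two, so almost every coordinate line avoids it. By (5), the derivatives of $F$ are bounded by a multiple of $1/(l_k-l_{k+1})$.

The density of $G$ is at most a multiple of the density of a matrix with independent $N(0,\|A\|)$ entries. The density of $(l_i)$ is therefore at most a multiple of
$$\prod_il_i^{(n-m-1)/2}e^{-l_i/(2\|A\|)}\prod_{i<j}(l_i-l_j).$$
For $k<m$, the last product cancels the singularity. For $k=m\le n-2$, the power $l_m^{(n-m-3)/2}$ is integrable at zero. ∎

### A.2 Proof of Theorem 4.2

**Step 1: The guarantee.** For $k\le n-2$, telescoping gives $\sum_{d\le k}1/w_d=k/(n-k-1)$. Also $w_{n-1}=w_n=0$. Summation by parts in (2) shows that every nonincreasing, nonnegative sequence $(t_d)$ satisfies
$$\sum_dt_d\,\mathbb E\frac{\hat A_{dd}}{l_d}\le\sum_d\frac{t_d}{w_d},\tag{6}$$
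where the sums run over $d\le\min(m,n-2)$. Take $t_d=w_d^2$. Since $K$ is diagonal, $mn\,\mathcal E(O^\star)\ge2\sum w_d-\sum w_d$.

**Step 2: A triangular problem.** Write $Z=TQ$, where $T$ is lower triangular with positive diagonal and $Q$ has orthonormal rows. The two factors are independent.

The first $k$ rows of $T^{-1}$ have total squared norm $\operatorname{tr}(Z_kZ_k^\top)^{-1}$, where $Z_k$ consists of the first $k$ rows of $Z$. For $k\le n-2$ this has mean $k/(n-k-1)$. So row $d$ of $T^{-1}$ has mean squared norm $1/w_d$. This remains true for $d\ge n-1$, with value $+\infty$, because $T_{dd}^2\sim\chi^2_{n-d+1}$.

The law of $T$ is invariant under conjugation by diagonal sign matrices. Hence, for a fixed matrix $Y$ with rows $Y_d$,
$$\mathbb E_T\|T^{-\top}Y-TQ\|_F^2=\sum_d\frac{|Y_d|^2}{w_d}-2\langle Y,Q\rangle+mn\ \ge\ mn-\sum_dw_d,\tag{7}$$
with the convention $0/0=0$.

Let $r_b$ be the infimum over $Y$ of the same expectation with the integrand capped at $b$. By right rotation, $r_b$ does not depend on $Q$. Also $r_b\le mn$.

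By Fatou's lemma, near-minimisers stay bounded as $b\to\infty$. Fatou's lemma along a convergent subsequence, together with (7), then gives $\lim_br_b\ge mn-\sum_dw_d$.

**Step 3: The Hunt–Stein argument.** The group of lower triangular matrices with positive diagonal is solvable, hence amenable [16]. So it carries random elements $g_j$ such that, for every fixed $T$, the total variation distance between $g_jT$ and $g_j$ tends to zero.

Take $g_j$ independent of $Z$, and set $A=g_jg_j^\top$. We may realise the buffer as $G=g_jZ$. The squared error in (1) becomes
$$\|g_j^\top O(G)-Z\|_F^2=\|T^{-\top}Y-TQ\|_F^2,\qquad Y=(g_jT)^\top O(g_jTQ).$$
Here $Y$ is a function of $(g_jT,Q)$. By dominated convergence, the total variation distance between $(g_jT,Q,T)$ and the independent triple $(g_j,Q,T)$ tends to zero.

The expected capped error is therefore at least $r_b-o(1)$. Thus $\sup_Amn(1-\mathcal E(O))\ge r_b$ for every $b$. Let $b\to\infty$. ∎

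### A.3 Proof of Corollary 4.3

Let $S=TT^\top$ be the Cholesky factorisation. The estimator $T^{-\top}\operatorname{diag}(w)T^{-1}$ is minimax [13]. Its constant risk is $\mathbb E\log\det(ZZ^\top)-\sum_d\log w_d$.

The estimator $\hat P$ has the same determinant, so its risk exceeds this value by $\mathbb E\operatorname{tr}(\hat PA)-m$. By (6) with $t_d=w_d$, the excess is at most zero. For $m\ge2$ it is negative, because $w_1>w_2$ and (2) is strict at $k=1$. ∎

## Appendix B Proof of the two-sided guarantee

### B.1 Setup and notation

Assume without loss of generality that $A$ and $B$ are diagonal. For $x>0$, define vectors indexed by $d$:
$$r_d=\frac1{l_d+x},\qquad f_d=\sigma_dr_d,\qquad h_d=l_dr_d,\qquad e_d=(1-h_d)f_d .$$
Define the scalars
$$N=\sum_dh_d,\qquad S=\sum_dh_d(1-h_d),\qquad p=x\sum_dr_d\hat A_{dd},\qquad q=x\sum_dr_d\hat B_{dd}.$$
Thus $N$ is the effective rank and $S=-x\,\partial_xN$.

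A prime means evaluation at $x'$, and a bar means expectation. Products of vectors are entrywise. Write $\langle y,z\rangle_K=y^\top Kz$ and $D(x,x')=\mathbb E\langle f,f'\rangle_K$.

Since $K\succeq0$, we have $\|y\|_K\le\sum_d|y_d|(\hat A_{dd}\hat B_{dd})^{1/2}$. Cauchy–Schwarz then gives
$$|y_d|\le\sqrt x\,r_d\ \text{ for all }d\quad\Longrightarrow\quad\|y\|_K^2\le pq/x .\tag{8}$$
This applies to $y=2e$, because $2\sqrt x\,\sigma_dr_d\le1$.

### B.2 Exact identities

**Lemma B.1.** For all $A,B\succ0$ and $x>x'>0$,
$$\mathbb E[pq/x]=\bar N+D(x,x),\tag{9}$$
$$\mathbb E\big[(N'-N)\langle f,f'\rangle_K\big]=\mathbb E\Big[\frac{(p-p')(q-q')}{x-x'}+\langle fh',f'-f\rangle_K+\langle e',f\rangle_K-\langle e,f'\rangle_K\Big],\tag{10}$$
$$\mathbb E\big[S\|f\|_K^2\big]\le\tfrac32\bar N+2D(x,x).\tag{11}$$

*Proof.* **Step 1: The differential.** Put $X=A^{1/2}U$ and $Y=B^{1/2}V$, so that $Z=X^{-\top}\Sigma Y^{-1}$. Identify vectors with diagonal matrices and set
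$$F=XfY^\top,\qquad L=XrX^\top,\qquad \tilde L=YrY^\top .$$
Then $L=(ZBZ^\top+xA^{-1})^{-1}$, $F=LZB$ and $B-BZ^\top LZB=x\tilde L$. Differentiating,
$$dF=xL\,dZ\,\tilde L-F\,dZ^\top F.\tag{12}$$
A term $P_1\,dZ\,P_2$ contributes $\operatorname{tr}P_1\operatorname{tr}P_2$ to a divergence. A term $P_1\,dZ^\top P_2$ contributes $\langle P_1,P_2\rangle$.

All fields in this proof are smooth, with polynomially bounded derivatives. Since $\langle Z,F\rangle=N$ and $\langle F,F'\rangle=\langle f,f'\rangle_K$, Stein's identity gives (9).

**Step 2: A rotation field.** By (12),
$$\operatorname{div}(FF'^\top Z)=p\operatorname{tr}(\tilde LF'^\top Z)-\langle F,FF'^\top Z\rangle+x'\langle F\tilde L',L'Z\rangle+(n-N')\langle F,F'\rangle .$$
Now $F'^\top Z=Yh'Y^{-1}$ and $L'Z=Xr'\Sigma Y^{-1}$. Substituting, the divergence equals
$$p\,\frac{q-q'}{x-x'}-\langle fh',f\rangle_K+\langle e',f\rangle_K+(n-N')\langle f,f'\rangle_K .$$
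The matrix $\Omega=FF'^\top-F'F^\top$ is skew-symmetric. So $\langle Z,\Omega Z\rangle=0$, and Stein's identity gives $\mathbb E\operatorname{div}(\Omega Z)=0$. Subtract from the last display its version with $x,x'$ exchanged, and use $fh'=f'h$. This proves (10).

**Step 3: The diagonal limit.** Divide (10) by $\log(x/x')$ and let $x'\uparrow x$. The difference quotients are bounded uniformly in $Z$. Using $-x\partial_xf=e$, $-x\partial_xe=(1-2h)e$ and $fh=f-e$, we obtain
$$\mathbb E\big[S\|f\|_K^2\big]=\mathbb E\big[x\,\partial_xp\,\partial_xq+\langle f,2(1-h)e\rangle_K-2\|e\|_K^2\big].$$
We have $0\le\partial_xp\le p/x$ and $0\le\partial_xq\le q/x$. By (8), the right-hand side is at most $\frac32\mathbb E[pq/x]+\frac12D(x,x)$. Now apply (9). ∎

### B.3 Proof of Theorem 5.1

Rescale so that $A$ and $B$ have smallest eigenvalue one. Then $\|A\|\|B\|=\kappa$.

**Step 1: Choose the damping distribution.** Let $\lambda_d$ be the eigenvalues of $ZZ^\top$, so that $l_d\ge\lambda_d$. By Cauchy–Schwarz,
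$$\bar N(n)\ge\frac{(\mathbb E\sum\lambda_d)^2}{\mathbb E\sum\lambda_d(\lambda_d+n)}=\frac{n^4}{3n^3+n^2}\ge\frac n4 .$$
Also $\bar N(8\kappa n)\le\mathbb E\|G\|_F^2/(8\kappa n)\le n/8$.

So the measure $\bar S(x)\,dx/x=-d\bar N$ gives mass at least $n/8$ to $I=[n,8\kappa n]$. It gives mass at least $n/16$ to
$$I_0=\{x\in I:\bar S(x)\ge n/(16\Lambda)\}.$$
Let $\pi$ be its normalised restriction to $I_0$. Under $\pi$, the variable $\bar N(x)\in[0,n]$ has density at most $16/n$. Its mean is therefore at least $n/32$.

**Step 2: Decouple the random ranks.** Changing one row of $Z$ replaces one rank-one summand of $G^\top G$. By interlacing, this changes each of $\sum h_d$ and $\sum h_d^2$ by at most one.

Let $\zeta$ be either $S$ or $N'-N$, and put $t=n/(64\Lambda)\ge2$. McDiarmid's inequality and $n\ge8192\Lambda^3$ give
$$\mathbb P(|\zeta-\bar\zeta|>t)\le2e^{-t^2/(2n)}\le\frac1{4\kappa}.$$
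For $x,x'\in I$ we always have $\|f\|_K^2\le\kappa n/(4x)\le\kappa/4$ and $|\zeta-\bar\zeta|\le n$. Hence, for $x_1,x_2\in\{x,x'\}$,
$$\big|\mathbb E[\zeta\langle f(x_1),f(x_2)\rangle_K]-\bar\zeta D(x_1,x_2)\big|\le t\sqrt{D(x_1,x_1)D(x_2,x_2)}+n.\tag{13}$$

**Step 3: One damping level.** Let $x\in I_0$, so that $\bar S\ge4t$. By (11) and (13),
$$4tD(x,x)\le\tfrac52n+(2+t)D(x,x).$$
Thus $D(x,x)\le80\Lambda\le n$. By (9), $\mathbb E[pq/x]\le2n$.

**Step 4: Two damping levels.** Let $x>x'$ lie in $I_0$. We have $0\le p-p'\le p(x-x')/x$ and $0\le q-q'\le q$. So the first term on the right of (10) is at most $pq/x$.

Write $fh'=f-f(1-h')$, where $0\le f(1-h')\le e$. By (8) and Step 3, each vector on the right of (10) has mean squared $K$-norm at most $Cn$. The right of (10) is therefore at most $Cn$.

Now (13) gives $(\bar N'-\bar N)D(x,x')\le Cn$. Combining this with Step 3 and Cauchy–Schwarz,
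$$D(x,x')\le\min\Big\{80\Lambda,\ \frac{Cn}{|\bar N(x)-\bar N(x')|}\Big\}.$$

**Step 5: Average.** The density bound from Step 1 gives
$$\iint D\,d\pi\,d\pi\le\frac{32}n\int_0^n\min\{80\Lambda,Cn/u\}\,du\le C_1\log\Lambda$$
for a universal $C_1$. The allocation (4) thus satisfies $n^2\mathcal E\ge\eta n/16-C_1\eta^2\log\Lambda$. Choose $\eta=n/(32C_1\log\Lambda)$. ∎

## Appendix C Proof of Theorem 5.2

Put $J=R^2-R$, $\Gamma=20R^{2R}$ and $a_j=\Gamma^{-j}$ for $0\le j\le J$. Let $A=B$ be diagonal, with a fraction $\mu_j$ of its eigenvalues equal to $a_j$, where
$$\mu_0=1/R,\qquad\mu_j=1/R^2\quad(j\ge1).$$
Then $\kappa=\Gamma^{2J}$ and $\log\Lambda\le C\log R$. For $\alpha>0$, define
$$g_j(\alpha)=\frac{a_j}{a_j+\alpha},\qquad k(\alpha)=\sum_j\mu_jg_j(\alpha).$$

**Step 1: The limiting interaction kernel.** Set $x=n\xi$. In this step, implied constants may depend on $R,\xi,\xi'$.

Changing one row of $Z$ changes $GG^\top$ and $G^\top G$ by rank at most two. It therefore changes $p,q,N$ by $O(1)$, so their variances are $O(n)$. All the $K$-inner products in (10) are deterministically $O(1)$.

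Entrywise integration by parts in (12) gives $\mathbb E[ZF^\top]=\mathbb E[qL-FF^\top]$. Also $ZF^\top=I-xA^{-1}L$ and $\operatorname{tr}L=O(1)$. Hence
$$(xA^{-1}+\bar qI)\,\mathbb EL=I+E_n,$$
where $E_n$ has nuclear norm $O(\sqrt n)$.

Put $\alpha_n=x/\bar q$. We have $\bar q=\Theta(n)$, the lower bound following from Jensen's inequality. Taking traces,
$$\bar N/n=k(\alpha_n)+o(1),\qquad\bar p/n=\alpha_nk(\alpha_n)+o(1).$$
Transposition symmetry gives $\bar p=\bar q$. So $\alpha_n$ tends to the unique root $\alpha$ of $\alpha^2k(\alpha)=\xi$.

Let $\omega=\sum_j\mu_jg_j(\alpha)g_j(\alpha')$. Direct calculation gives
$$\alpha k-\alpha'k'=(\alpha-\alpha')\omega,\qquad(k'-k)(\xi-\xi')=(\alpha-\alpha')^2(kk'-\omega^2).$$
Moreover $\omega^2<kk'$, since $0<g_j<1$. Dividing (10) by $n$ now yields
$$D(n\xi,n\xi')\longrightarrow\frac{\omega^2}{kk'-\omega^2}=\sum_{r\ge1}\frac{\omega^{2r}}{(kk')^r}.\tag{14}$$
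The limit also holds at $\xi=\xi'$, because the left side is locally Lipschitz uniformly in $n$.

**Step 2: A dual certificate.** The limit (14) equals $\langle\Psi(\alpha),\Psi(\alpha')\rangle$, where
$$\Psi(\alpha)=\bigoplus_{r\ge1}k^{-r}g^{\otimes2r}\ \in\ \bigoplus_{r\ge1}L^2(\mu^{\otimes2r}).$$
For a function $\psi$ of $\alpha$, define
$$\|\psi\|_\star=\inf\{\|y\|:\langle y,\Psi(\alpha)\rangle=\psi(\alpha)\text{ for all }\alpha>0\}.$$
Suppose $\phi(t)=\sum_ic_it/(t^2+\xi_i)$ is a finite sum, and put $v=\sum_ic_i\Psi(\alpha_i)$. Then
$$\lim_n\mathcal E=2\sum_ic_ik(\alpha_i)-\|v\|^2\le2\|k\|_\star\|v\|-\|v\|^2\le\|k\|_\star^2 .$$

These sums are dense in $C_0(0,\infty)$, by uniqueness of Stieltjes transforms. Since $0\preceq K\preceq I$, efficiency is Lipschitz on bounded profiles, uniformly in $n$. The metric here is the $L^2$ distance under the mean distribution of $\sigma_d/\sqrt n$.

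By the Marchenko–Pastur law for $Z$, these distributions are tight in $(0,\infty)$. Truncation and the Arzelà–Ascoli theorem therefore give $\limsup\mathcal E\le\|k\|_\star^2$ for every sequence $\phi_n$ in the theorem. It remains to bound $\|k\|_\star$.

**Step 3: Polynomial representations.** A signed measure $\nu$ on $\{0,\dots,J\}^{2r}$ defines the polynomial $\nu[g]=\sum_t\nu(t)g_{t_1}\cdots g_{t_{2r}}$. Its density $d\nu/d\mu^{\otimes2r}$, placed in the $r$-th summand, represents $k^{-r}\nu[g]$.

Write $|P|$ for the sum of the absolute coefficients of a polynomial $P$. Since $\mu_j\ge R^{-2}$,
$$\|k^{-r}P\|_\star\le R^{2r}|P|\qquad\text{if $P$ is homogeneous of degree }2r.\tag{15}$$
Multiplying by $k^r$ shows that $\|P\|_\star\le R^{2r}|P|$ if $P$ is homogeneous of degree $r\ge1$.

For $i<j$, put $\epsilon_{ij}=a_j/(a_i-a_j)\le2/\Gamma$. The following identities hold for all $\alpha$:
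$$g_j(1-g_i)=\epsilon_{ij}(g_i-g_j),\qquad g_j(g_0-g_i)=(1-a_i)\,\epsilon_{ij}\,g_0(g_i-g_j).\tag{16}$$

Say that a monomial has *class* $(j,s)$ if its largest index is $j$ and that index occurs $s$ times. The second identity lets us replace each smaller index by $0$. Each replacement leaves a homogeneous remainder of the same degree with coefficient norm at most $4/\Gamma$.

Consequently, two monomials of degree $2r$ in the same class differ, as functions of $\alpha$, by a homogeneous polynomial of degree $2r$ with coefficient norm at most $16r/\Gamma$.

**Step 4: One representation in each summand.** Let $k_+=k-\mu_0g_0$, and fix $1\le r\le R-1$. Let $\nu$ be the product measure with $\nu[g]=k_+k^rg_0^{r-1}$. Its mass is at most one.

Redistribute the mass of each class in proportion to $\mu^{\otimes2r}$, and let $y_r$ be the resulting density. With $m_j=R+j-1$, the class masses for $j\ge1$ satisfy
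$$\mu^{\otimes2r}(j,s)=\binom{2r}s\frac{m_j^{2r-s}}{R^{4r}},\qquad\nu(j,s)\le\binom{r+1}s\frac{m_j^{r+1-s}}{R^{2r+2}} .$$
Since $r+1\le2r$ and $r+1\le m_j$,
$$\|y_r\|^2=\sum_{j,s}\frac{\nu(j,s)^2}{\mu^{\otimes2r}(j,s)}\le\sum_{j=1}^J\frac{m_j^2}{R^4}\Big[\Big(1+\frac1{m_j}\Big)^{r+1}-1\Big]\le\frac{2(r+1)}{R^4}\sum_{j=1}^Jm_j\le r+1 .$$

By Step 3,
$$\|k_+g_0^{r-1}-\langle y_r,\Psi\rangle\|_\star\le16rR^{2r}/\Gamma .$$
Next, $k_+-k_+g_0^{r-1}=k_+(1-g_0)\sum_{s=0}^{r-2}g_0^s$. By the first identity in (16), $k_+(1-g_0)$ is a linear form with coefficient norm at most $4/\Gamma$. So this difference has $\star$-norm at most $4rR^{2r}/\Gamma$. Altogether,
$$\|k_+-\langle y_r,\Psi\rangle\|_\star\le20rR^{2r}/\Gamma\le1/R .$$

**Step 5: Average the representations.** The vectors $y_r$ lie in different summands, so they are orthogonal. Average them with weights proportional to $1/(r+1)$. The result has squared norm at most $1/H$, where $H=\sum_{r=1}^{R-1}1/(r+1)\ge c\log R$.

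The function $\mu_0g_0$ is represented by $\mathbf 1\{t_1=0\}$ in the first summand, which has squared norm $1/R$. Hence
$$\|k\|_\star\le H^{-1/2}+R^{-1}+R^{-1/2}\le C(\log R)^{-1/2}.$$
Since $\log\Lambda\le C\log R$, the theorem follows. ∎

## Appendix D Proof of Theorem 5.3

Put $b=n/J$ and $\Gamma=J^3$. Split the coordinates into $J$ blocks of size $b$, with eigenvalue $\Gamma^{-j}$ on block $j$.

**Step 1: A good event.** For $1\le j\le J$, let $j_+=\min(j+1,J)$. Take the first $j_+$ row blocks of $Z$. Within these rows, let $Z_1$ consist of column blocks $1,\dots,j-1$, and let $Z_2$ consist of column blocks $j,\dots,j_+$.

Let $\Pi$ project onto $\ker Z_1^\top$. Given $Z_1$, the restriction of $Z_2^\top$ to this kernel is a square Gaussian matrix of size at most $2b$. For $j=1$, take $\Pi=I$ and omit all terms involving $Z_1$.

The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ except with probability $2e^{-t^2/2}$ [17]. Since $\Lambda\ge J$, we have $n\ge8192J^3$. Thus, outside an event of probability $O(J^{-2})$,
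$$\|Z\|\le3\sqrt n,\qquad\sigma_{\min}(Z_1)\ge\frac{\sqrt n}{4J},\qquad\|Z_2^\top\Pi\|\le3\sqrt{2b}$$
hold for every $j$, and likewise for $Z^\top$.

**Step 2: Localise a probe.** Fix a singular triple $(\sigma_d,u_d,v_d)$. Put $x=A^{1/2}u_d$ and $y=B^{1/2}v_d$, and let $\hat x,\hat y$ be their normalisations. Then
$$\gamma_d:=\frac{\sigma_d}{\sqrt{K_{dd}}}=\hat x^\top Z\hat y\le\|Z\| .$$
By symmetry, assume $|x|\ge|y|$. Choose $j$ with $\Gamma^{-j-1}<|y|^2\le\Gamma^{-j}$.

The parts of $\hat x$ and $\hat y$ beyond block $j_+$ have norm at most $\Gamma^{-1/2}$. Let $\tilde x$ be the restriction of $\hat x$ to the first $j_+$ blocks.

The singular-vector equation gives $Z^\top\hat x=\gamma_d|y|B^{-1/2}v_d$. On the first $j-1$ blocks, this vector has norm at most $\|Z\|\Gamma^{-1/2}$. Hence
$$|Z_1^\top\tilde x|\le2\|Z\|\Gamma^{-1/2},\qquad|\tilde x-\Pi\tilde x|\le\frac{2\|Z\|\Gamma^{-1/2}}{\sigma_{\min}(Z_1)} .$$
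On the good event,
$$\gamma_d\le\|Z_2^\top\Pi\|+\frac{2\|Z\|^2\Gamma^{-1/2}}{\sigma_{\min}(Z_1)}+4\|Z\|\Gamma^{-1/2}\le C\sqrt{n/J}.$$

**Step 3: Sum over probes.** On the good event, $\sum_d\gamma_d^2\le Cn^2/J$. On its complement, use $\sum_d\gamma_d^2\le n\|Z\|^2$ and Cauchy–Schwarz. This gives $\mathcal E_{\rm add}\le C/J$.

Since $K\succeq0$, the allocation $s^{\rm probe}$ has efficiency at most $2\mathcal E_{\rm add}$. Finally, $\kappa=J^{6(J-1)}$, so $\log\Lambda\le C\log J$. Theorem 5.1 gives the last claim. ∎
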